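\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ev}[1]{\left\langle #1\right\rangle}
\newcommand{\br}[1]{\left(#1\right)}
\newcommand{\pbr}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\sqn}[1]{\norm{#1}^2}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\avemm}{\frac1M\sum_{m=1}^M}
\newcommand{\cE}{\mathcal{E}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{asm}{Assumption}
\allowdisplaybreaks

\title{Tight Last-Iterate Analysis of Local GD on Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the worst-case error of the last iterate of local gradient descent with a tuned constant stepsize on an average of smooth convex functions. The last iterate attains the best rates previously known for averages over time, with no logarithmic loss and at any level of heterogeneity. For the average of the communicated models we prove more: one bound that holds for all stepsizes up to $1/L$, whatever the number of local steps, and is tight at every stepsize large enough to make progress.
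\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\pbr{f(x)\eqdef\avemm f_m(x)},
\end{equation}
where the functions $f_m$ are convex and $L$-smooth. Let $x_*$ be a solution and $f_*\eqdef f(x_*)$.

In federated learning, $f_m$ is the loss on the data of device $m$. These losses may have little in common, and the devices can communicate only occasionally. The basic method in this setting is \emph{Local Gradient Descent} (Algorithm~\ref{alg}), the deterministic form of Federated Averaging~\cite{McMahan}. It runs $R$ epochs of $H$ local steps, so $T\eqdef HR$ steps in all, and the model it ends with is $x_R$.

\begin{algorithm}[h]
\caption{Local Gradient Descent}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\R^d$, stepsize $\gamma>0$, epoch length $H$, number of epochs $R$
\FOR{$r=1,\dots,R$}
\STATE Each device $m$ sets $y^m_{r,0}=x_{r-1}$ and $y^m_{r,k+1}=y^m_{r,k}-\gamma\nabla f_m(y^m_{r,k})$ for $0\le k<H$
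\STATE $x_r=\avemm y^m_{r,H}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Guarantees for this method are expressed through numbers $B>0$ and $\sigma,\tau\ge0$ such that
\begin{equation}\label{eq:params}
\begin{gathered}
\norm{x_0-x_*}\le B,\qquad \avemm\sqn{\nabla f_m(x_*)}\le\sigma^2,\\
\avemm\sqn{\nabla(f_m-f)(x)-\nabla(f_m-f)(y)}\le\tau^2\sqn{x-y}\quad\text{for all }x,y.
\end{gathered}
\end{equation}
Such numbers always exist; in particular, one can take $\tau=L$. Khaled, Mishchenko and Richt\'arik~\cite{KMR} proved that if $\gamma\le\frac1{4LH}$, then the average of all local iterates, over devices and over time, has error at most
\begin{equation}\label{eq:kmr}
\frac{2B^2}{\gamma T}+24L\gamma^2H^2\sigma^2 .
\end{equation}
After tuning $\gamma$ this is of order $LB^2/R+(L\sigma^2B^4)^{1/3}/R^{2/3}$. The result was extended to stochastic gradients in~\cite{KMR20,Koloskova}, and the lower bounds of~\cite{WPS,Glasgow,Patel24} show that the tuned rate cannot be improved without using $\tau$. The best bounds we know that do use $\tau$ are those of Patel et al.~\cite{Patel26}. With exact gradients and a tuned stepsize, they are of order
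\begin{equation}\label{eq:patel}
\frac{LB^2}{HR}+\min\pbr{\frac{\tau B^2+\sigma B}{\sqrt R},\ \frac{(L\tau^2)^{1/3}B^2+(L\sigma^2B^4)^{1/3}}{R^{2/3}}}.
\end{equation}

This theory leaves two questions open. First, to our knowledge the upper bounds for this problem class all concern averages over time, while the lower bounds of~\cite{Glasgow,Patel24} concern $x_R$, which is also the model used in practice. The usual way of passing from an average to the last iterate~\cite{ShamirZhang} loses a logarithmic factor. Such a factor appears in the last-iterate bounds for the related incremental and shuffling methods~\cite{Cai,LiuZhou}, and for the subgradient method with a constant stepsize it is unavoidable~\cite{Zamani}. Second, neither \eqref{eq:kmr} nor a tuned rate describes the method at a large given stepsize, such as the choice $\gamma=1/L$ in the experiments of~\cite{KMR}.

We address both questions without further assumptions on the functions. We show that $x_R$ satisfies \eqref{eq:kmr} and \eqref{eq:patel} up to absolute constants, which determines its optimal rate in all parameters. For the average of $x_1,\dots,x_R$ we find the worst-case error at each $\gamma\in[\frac1{LT},\frac1L]$. The main new tool is a comparison of two different epochs whose error terms telescope.

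Several ingredients come from earlier work. Analyzing an epoch through its endpoints, and absorbing errors into their variance, is done for drift-corrected methods in~\cite{Jiang,Tovmasyan}. Inequality \eqref{eq:G3} below is a potential bound for gradient descent of the kind found in~\cite{TaylorBach}, and suffix averages are used as in~\cite{ShamirZhang}. Lemma~\ref{lem:three} is motivated by the regularizing effect of angle-bounded operators~\cite{Baillon}, and by the fact that averaging resolvents preserves cyclic monotonicity of each order~\cite{Bartz}. Our hard instances adapt those of~\cite{Woodworth,Glasgow,Patel24}.

\section{Convergence of Local GD}
\subsection{Assumptions and notation}
\begin{asm}\label{asm}
Each $f_m$ is convex with $L$-Lipschitz gradient, $f$ has a minimizer $x_*$, and \eqref{eq:params} holds.
\end{asm}
Throughout, we write
\[
s\eqdef\gamma H,\qquad \rho\eqdef\min\{1,sL\},\qquad \Lambda\eqdef\min\{L,\tau\sqrt R\},\qquad \Delta_r\eqdef f(x_r)-f_* .
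\]
We work in $(\R^d)^M$ with the inner product $\ev{y,z}=\avemm\ev{y^m,z^m}$, and identify $x\in\R^d$ with $(x,\dots,x)$. Averaging is then the orthogonal projection $\Pi$ onto $\R^d$. The function $F(y)\eqdef\avemm f_m(y^m)$ is convex and $L$-smooth, equals $f$ on $\R^d$, and has gradient $(\nabla f_m(y^m))_m$. Thus an epoch consists of $H$ gradient steps on $F$ from $y_{r,0}=x_{r-1}$, followed by $x_r=\Pi y_{r,H}$. Also $\Pi\nabla F(x_*)=0$ and $\norm{\nabla F(x_*)}\le\sigma$.

With $\psi(y)\eqdef F(y)-\frac\gamma2\sqn{\nabla F(y)}$, we define the \emph{value of epoch $r$} as
\[
\Phi_r\eqdef\sqn{y_{r,H}-x_r}+2\gamma\sum_{k=0}^{H-1}\br{\psi(y_{r,k})-f_*}.
\]
To compare two epochs $a$ and $c$ we use
\begin{equation}\label{eq:Dmu}
D(a,c)\eqdef\sqn{x_a-x_c},\qquad \mu(a,c)\eqdef D(a-1,c-1)-D(a,c).
\end{equation}

\subsection{Analysis}
We begin by relating $\Phi_r$ to the progress made in epoch $r$ and to the error at its end.

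\begin{lemma}\label{lem:one}
Let Assumption~\ref{asm} hold and $\gamma\le1/L$. For all $r\ge1$, $z\in\R^d$ and $\theta\in[0,1]$,
\begin{align}
\sqn{x_r-z}+\Phi_r&\le\sqn{x_{r-1}-z}+2s\br{f(z)-f_*},\label{eq:progress}\\
\Phi_r&\ge2s\theta\Delta_r-\rho s^2(\sigma+\theta u_r)^2,\label{eq:value}
\end{align}
where $u_r\eqdef\min\{\sqrt{2L\Delta_r},\,\tau\norm{x_r-x_*}\}$.
\end{lemma}

This suffices for the averaged model. For the last one we must compare epoch $c$ with earlier epochs $a$. Taking $z=x_a$ in Lemma~\ref{lem:one} leaves a fixed error in each comparison, and these errors add up to a logarithm. The next lemma multiplies the fixed error by an arbitrarily small $\eta$. The price is a multiple of $\mu(a,c)$, which telescopes when $a$ and $c$ advance together.

\begin{lemma}\label{lem:two}
Let Assumption~\ref{asm} hold and $\gamma\le1/L$. For all $1\le a<c$ and $\eta\in(0,1]$ we have $\mu(a,c)\ge0$ and
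\[
D(a,c)-D(a,c-1)+\Phi_c-\Phi_a\le144\eta\br{s\Delta_{a-1}+s\Delta_{c-1}+2\rho s^2\sigma^2}+6\eta^{-5}\mu(a,c).
\]
\end{lemma}

A sequence that obeys such inequalities cannot end far above its recent average.

\begin{lemma}\label{lem:seq}
Let $N\ge1$, $K\ge1$, $\Omega>0$ and $\phi_0,\dots,\phi_{2N}\in[0,\Omega]$. Let $x_0,\dots,x_{2N}$ be any points, with $D,\mu$ as in \eqref{eq:Dmu}. Suppose that $D(0,j)\le K\Omega j$ for all $j$, and that for all $1\le a<c\le2N$ and $\eta\in(0,1]$ we have $\mu(a,c)\ge0$ and
\begin{equation}\label{eq:hyp}
D(a,c)-D(a,c-1)+\phi_c-\phi_a\le K\br{\eta\Omega+\eta^{-5}\mu(a,c)}.
\end{equation}
Then for every $n\in\{1,2,4,\dots\}$ with $n\le N$,
\[
\phi_{2N}\le\frac1n\sum_{j=2N-n+1}^{2N}\phi_j+400K^3\Omega\br{\frac nN}^{1/36}.
\]
\end{lemma}

Our main result is stated in terms of
\[
\cE(\gamma)\eqdef\max\pbr{\frac1{\gamma H},\,4\Lambda}\br{\frac{B^2}R+2\min\{1,\gamma LH\}\,\gamma^2H^2\sigma^2}.
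\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm} hold, let $0<\gamma\le1/L$, and put $\bar x_R\eqdef\frac1R\sum_{r=1}^Rx_r$.
\begin{enumerate}
\item[(i)] We have $f(\bar x_R)-f_*\le\cE(\gamma)$.
\item[(ii)] If $\gamma H\Lambda\le1$, then $f(x_R)-f_*\le C\,\cE(\gamma)$, where $C$ is an absolute constant.
\item[(iii)] If $\gamma\le\frac1{4LH}$, then $f(x_R)-f_*\le\frac{56B^2}{\gamma T}+58L\gamma^2H^2\sigma^2$.
\end{enumerate}
\end{theorem}

For $\gamma\le\frac1{4LH}$ we have $\cE(\gamma)=\frac{B^2}{\gamma T}+2L\gamma^2H^2\sigma^2$, which is smaller than \eqref{eq:kmr}. Like the result of~\cite{KMR}, part (i) extends to epochs of unequal length; see its proof. The constant $C$ given by our argument is very large, which is why we prove (iii) separately. We do not know whether (ii) holds when $\gamma H\Lambda\gg1$, but Corollary~\ref{cor} shows that such stepsizes are never needed.

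The bound $\cE(\gamma)$ is of the right order at each stepsize, not only at the best one.

\begin{theorem}\label{thm:lower}
Let $M$ be even, $H\ge2$, $R\ge1$, $L,B>0$, $\sigma,\tau\ge0$ and $\frac1{LT}\le\gamma\le\frac1L$. There is a problem with $d\le2$ that satisfies Assumption~\ref{asm} and on which
\[
\min\{f(x_R),f(\bar x_R)\}-f_*\ge2^{-24}\,\cE(\gamma).
\]
\end{theorem}

\subsection{Local GD vs GD}
Optimizing the stepsize gives the exact order of the error of the last iterate.

\begin{corollary}\label{cor}
Let $M$ be even and $H\ge2$. With the supremum over all problems satisfying Assumption~\ref{asm}, the quantity $\inf_{\gamma>0}\sup\br{f(x_R)-f_*}$ lies within absolute constant factors of
\[
\cE_*\eqdef\frac{LB^2}{HR}+\min\pbr{\frac{LB^2}R,\frac{\tau B^2}{\sqrt R}}+\min\pbr{LB^2,\frac{\sigma B}{\sqrt R},\frac{(L\sigma^2B^4)^{1/3}}{R^{2/3}}}.
\]
The upper bound holds for all $M,H\ge1$. With the convention $1/0=\infty$, it is attained at
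\[
\gamma H=\min\pbr{\frac HL,\frac1\Lambda,s_\sigma},\qquad s_\sigma\eqdef\max\pbr{\frac B{\sigma\sqrt R},\br{\frac{B^2}{L\sigma^2R}}^{1/3}}.
\]
\end{corollary}

The main new content here is that $x_R$ attains $\cE_*$. For averages over time, the corresponding upper bounds are \eqref{eq:kmr} and \eqref{eq:patel}. The lower bound in~\cite{Patel26} is $\cE_*$ with $\sigma^2/L$ in place of $\sigma B/\sqrt R$, which leaves a gap for small $\sigma$. Corollary~\ref{cor} closes that gap, although this could also be done by applying the lower bound of~\cite{Glasgow} with a smaller smoothness constant.

With $R$ communications, gradient descent has worst-case error of order $LB^2/R$. Setting $t=\sigma\sqrt R/(LB)$, we find
\[
\frac{\cE_*}{LB^2/R}=\frac1H+\min\pbr{1,\frac{\tau\sqrt R}L}+\min\{R,t,t^{2/3}\}.
\]
So the final model of local GD beats that of GD by a large factor exactly when $H\gg1$ and $\tau+\sigma/B\ll L/\sqrt R$. If we simply keep the stepsize $\gamma=1/L$ of GD, then Theorem~\ref{thm:main}(i) with $\tau=L$ gives
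\[
f(\bar x_R)-f_*\le\frac{4LB^2}R+\frac{8H^2\sigma^2}L,
\]
and by Theorem~\ref{thm:lower} both terms are necessary when $H\ge2$.

\subsection{Local GD vs the subgradient method}
When $\tau=0$, Lemma~\ref{lem:one} with $\theta=1$ yields
\[
\sqn{x_r-z}+2s\br{f(x_r)-f(z)}\le\sqn{x_{r-1}-z}+s^2\sigma^2.
\]
Up to a shift of index, this is the basic inequality for the subgradient method with stepsize $s$ on a $\sigma$-Lipschitz function, and it explains the term $\sigma B/\sqrt R$. The last iterate of that method loses a factor $\sqrt{\log R}$ even with the best constant stepsize~\cite{Zamani}. Local GD does not. The difference our proof exploits is that an epoch, unlike a subgradient step, is nonexpansive, and that two local runs whose distance barely shrinks must move almost in parallel (Lemma~\ref{lem:rigid}).

\section{Examples}\label{sec:examples}
We report no numerical experiments. Instead we give three problems on which the bounds are attained, as verified in the proof of Theorem~\ref{thm:lower}. In each, half of the devices hold $f_+$, the other half hold $f_-$, and $x_*=0$.
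\begin{enumerate}
\item[(A)] \emph{A flat quadratic.} Take $f_\pm(x)=x^2/(4\gamma T)$ and $x_0=B$.
\item[(B)] \emph{A jump in curvature}, following~\cite{Woodworth,Glasgow}. With $\lambda=\rho/(2s)$, take $f(x)=\frac\lambda2x^2$ for $x\le0$ and $f(x)=\frac\lambda4x^2$ for $x\ge0$. Let $f_\pm(x)=f(x)\pm\sigma x$ and $x_0=0$.
\item[(C)] \emph{Two tilted valleys.} With $\beta=1/\sqrt{2R}$ and $\alpha=\sqrt{1-\beta^2}$, take
\[
f_\pm(u,v)=\tfrac\Lambda2(\alpha u\pm\beta v)^2\pm\sigma u,\qquad x_0=(0,B).
\]
For $\sigma=0$ this gives the term $\Lambda B^2/R$ known from~\cite{Patel24,Patel26}. The linear terms make both groups of devices slide away from $x_*$, which adds an error of order $\Lambda s^2\sigma^2$ at large stepsizes.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{Baillon} J.-B. Baillon and G. Haddad. Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones. \emph{Israel J. Math.} 26:137--150, 1977.
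\bibitem{Bartz} S. Bartz, H. H. Bauschke, S. M. Moffat and X. Wang. The resolvent average of monotone operators: dominant and recessive properties. arXiv:1505.02718.
\bibitem{Cai} X. Cai and J. Diakonikolas. Last iterate convergence of incremental methods and applications in continual learning. Preprint, 2024.
\bibitem{Glasgow} M. Glasgow, H. Yuan and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. \emph{AISTATS}, 2022.
\bibitem{Jiang} X. Jiang, A. Rodomanov and S. U. Stich. Federated optimization with doubly regularized drift correction. \emph{ICML}, 2024.
\bibitem{KMR} A. Khaled, K. Mishchenko and P. Richt\'arik. First analysis of local GD on heterogeneous data. arXiv:1909.04715.
\bibitem{KMR20} A. Khaled, K. Mishchenko and P. Richt\'arik. Tighter theory for local SGD on identical and heterogeneous data. \emph{AISTATS}, 2020.
\bibitem{Koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. \emph{ICML}, 2020.
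\bibitem{LiuZhou} Z. Liu and Z. Zhou. On the last-iterate convergence of shuffling gradient methods. \emph{ICML}, 2024.
\bibitem{McMahan} H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem{Nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Patel24} K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. \emph{COLT}, 2024.
\bibitem{Patel26} K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov and L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731.
\bibitem{ShamirZhang} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
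\bibitem{TaylorBach} A. Taylor and F. Bach. Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions. \emph{COLT}, 2019.
\bibitem{Tovmasyan} Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richt\'arik and S. U. Stich. SCAFFOLD under Hessian similarity: sharp convergence rates. arXiv:2610.35663.
\bibitem{Woodworth} B. Woodworth et al. Is local SGD better than minibatch SGD? \emph{ICML}, 2020.
\bibitem{WPS} B. Woodworth, K. K. Patel and N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. \emph{NeurIPS}, 2020.
\bibitem{Zamani} M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
\end{thebibliography}

\clearpage
\part*{Supplementary Material}
\section{Proofs}
The only outside result we use is the standard inequality for a convex $L$-smooth function \cite[Theorem 2.1.5]{Nesterov}:
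\begin{equation}\label{eq:interp}
F(y')\ge F(y)+\ev{\nabla F(y),y'-y}+\frac1{2L}\sqn{\nabla F(y')-\nabla F(y)}.
\end{equation}
We start with two lemmas on plain gradient descent. In both, $(y_k)$ and $(y_k')$ are gradient descent sequences for $F$ with stepsize $\gamma\le1/L$, and we write $g_k=\nabla F(y_k)$, $g_k'=\nabla F(y_k')$ and $p_k=y_k-y_k'$.

\begin{lemma}\label{lem:gd}
The sequences $\norm{p_k}$ and $\norm{g_k}$ are nonincreasing. For all $k$, all $z\in(\R^d)^M$ and all $i<j$, with $t=\gamma(j-i)$,
\begin{gather}
\sqn{p_{k+1}-p_k}\le\gamma L\br{\sqn{p_k}-\sqn{p_{k+1}}},\label{eq:G1}\\
\psi(y_k)-\psi(y_k')\le\ev{g_k,p_{k+1}},\label{eq:G2}\\
2t\br{F(y_j)-F(z)}+t^2\sqn{g_j}\le2\gamma\sum_{k=i}^{j-1}\br{\psi(y_k)-F(z)}\le\sqn{y_i-z}-\sqn{y_j-z}.\label{eq:G3}
\end{gather}
\end{lemma}
\begin{proof}
Adding two copies of \eqref{eq:interp} gives $\ev{g_k-g_k',p_k}\ge\frac1L\sqn{g_k-g_k'}$. Hence
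\[
\sqn{p_k}-\sqn{p_{k+1}}\ge\br{\tfrac{2\gamma}L-\gamma^2}\sqn{g_k-g_k'}\ge\tfrac\gamma L\sqn{g_k-g_k'},
\]
which is \eqref{eq:G1}. So $\norm{p_k}$ is nonincreasing, and the choice $y_k'=y_{k+1}$ shows the same for $\norm{g_k}$. By \eqref{eq:interp} and $\gamma\le1/L$,
\[
\psi(y_k)-\psi(y_k')\le\ev{g_k,p_k}-\tfrac\gamma2\br{\sqn{g_k-g_k'}+\sqn{g_k}-\sqn{g_k'}}=\ev{g_k,p_k-\gamma(g_k-g_k')},
\]
which is \eqref{eq:G2}.

Applied to the sequences $(y_{k+1})$ and $(y_k)$, inequality \eqref{eq:G2} reads $\psi(y_{k+1})\le\psi(y_k)-\gamma\sqn{g_{k+1}}$. Thus $\psi(y_k)\ge F(y_j)+\gamma(j-k-\frac12)\sqn{g_j}$ for $k<j$. Summing over $k$ gives the first half of \eqref{eq:G3}. The second half follows by summing
\[
\sqn{y_k-z}-\sqn{y_{k+1}-z}=2\gamma\ev{g_k,y_k-z}-\gamma^2\sqn{g_k}\ge2\gamma\br{\psi(y_k)-F(z)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rigid}
Put $G_k=\sqn{g_k}+\sqn{g_k'}$, $\ell=(s\gamma\sum_{k<H}G_k)^{1/2}$ and $\omega=\max_{k\le H}\norm{p_k-p_0}$. If $\mu\ge\sqn{p_0}-\sqn{p_H}$, then for all $\eta\in(0,1]$,
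\[
\ell\omega\le6\eta\rho\ell^2+\eta^{-5}\mu .
\]
\end{lemma}
\begin{proof}
By Cauchy--Schwarz and \eqref{eq:G1}, $\omega^2\le sL\mu$. If $sL\le1$, then $\rho=sL$, so $\ell\omega\le\sqrt{\rho\ell^2\mu}\le\eta\rho\ell^2+\eta^{-1}\mu$ and we are done.

Now let $sL>1$, so that $\rho=1$. Since $2\eta^{-2}\ell\sqrt\mu\le\eta\ell^2+\eta^{-5}\mu$, it suffices to show that
\begin{equation}\label{eq:omega}
\omega\le5\eta\ell+2\eta^{-2}\sqrt\mu .
\end{equation}
If $\eta^4H<1$, this follows from $\omega^2\le sL\mu\le H\mu$. So assume $\eta^4H\ge1$.

We first treat a block of steps from $i$ to $j$, with $t=\gamma(j-i)$. Take $z=y_j'$ in \eqref{eq:G3}, expand $\sqn{y_i-z}$ around $y_j$, and use $\norm{y_i-y_j}\le t\norm{g_i}$:
\[
2t\br{F(y_j)-F(y_j')}\le2\ev{y_i-y_j,p_j}+t^2\br{\sqn{g_i}-\sqn{g_j}}.
\]
Adding the same inequality with the two sequences exchanged gives $0\le2\ev{p_i-p_j,p_j}+t^2(G_i-G_j)$. Equivalently,
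\begin{equation}\label{eq:block}
\sqn{p_i-p_j}\le\sqn{p_i}-\sqn{p_j}+t^2(G_i-G_j).
\end{equation}

Let $i_0=\lfloor\eta^2H\rfloor$. For $k\le i_0$, Cauchy--Schwarz gives
\[
\sqn{p_k-p_0}\le2\gamma^2i_0\sum_{j<H}G_j\le2\eta^2\ell^2 .
\]
Suppose $i_0<k\le H$. As $G_j$ is nonincreasing, $(i_0+1)G_{i_0}\le\sum_{j<H}G_j$, and so $s^2G_{i_0}\le\eta^{-2}\ell^2$. Split the steps from $i_0$ to $k$ into at most $\lceil\eta^{-4}\rceil\le2\eta^{-4}$ blocks, each of at most $\lceil\eta^4H\rceil\le2\eta^4H$ steps. Apply \eqref{eq:block} to each block, where $t\le2\eta^4s$. By Cauchy--Schwarz and telescoping,
\[
\sqn{p_k-p_{i_0}}\le2\eta^{-4}\br{\mu+4\eta^8s^2G_{i_0}}\le2\eta^{-4}\mu+8\eta^2\ell^2 .
\]
Since $\sqrt2+\sqrt8\le5$, the triangle inequality gives \eqref{eq:omega}.
\end{proof}

From here on, $e_r\eqdef y_{r,H}-x_r$. This vector is orthogonal to $\R^d$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:one}}]
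For $z\in\R^d$ we have $\sqn{y_{r,H}-z}=\sqn{x_r-z}+\sqn{e_r}$. So \eqref{eq:progress} is the second half of \eqref{eq:G3} with $i=0$ and $j=H$. Writing $y=y_{r,H}$ and $g=\nabla F(y)$, the first half gives
\[
\Phi_r\ge\sqn{e_r}+2s\br{F(y)-f_*}+s^2\sqn g .
\]
Bound $F(y)$ from below by \eqref{eq:interp} at $x_r$ with weight $\theta$ and at $x_*$ with weight $1-\theta$. Note that $\ev{\nabla F(x_*),y-x_*}=\ev{\nabla F(x_*),e_r}$. With $v=\theta\nabla F(x_r)+(1-\theta)\nabla F(x_*)$, convexity of the squared norm yields
\[
F(y)-f_*\ge\theta\Delta_r+\ev{v,e_r}+\tfrac1{2L}\sqn{g-v}.
\]
Let $v^\perp=v-\Pi v$. Minimizing over $e_r\perp\R^d$ and over $g$ shows that
\[
\sqn{e_r}+2s\ev{v,e_r}\ge-s^2\|v^\perp\|^2,\qquad \frac sL\sqn{g-v}+s^2\sqn g\ge\frac{s^2\sqn v}{1+sL}\ge\frac{s^2\|v^\perp\|^2}{1+sL}.
\]
As $\frac{sL}{1+sL}\le\rho$, we obtain $\Phi_r\ge2s\theta\Delta_r-\rho s^2\|v^\perp\|^2$. Finally,
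\[
\|v^\perp\|\le\sigma+\theta\norm{(I-\Pi)\br{\nabla F(x_r)-\nabla F(x_*)}}.
\]
The last norm is at most $\tau\norm{x_r-x_*}$ by \eqref{eq:params}, and at most $\sqrt{2L\Delta_r}$ by \eqref{eq:interp}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:two}}]
Let $\ell_r=(s\gamma\sum_{k<H}\sqn{\nabla F(y_{r,k})})^{1/2}$. By Cauchy--Schwarz,
\[
\norm{e_r}\le\norm{y_{r,H}-y_{r,0}}\le\gamma\sum_{k<H}\norm{\nabla F(y_{r,k})}\le\ell_r .
\]
Each step decreases $F$ by at least $\frac\gamma2\sqn{\nabla F(y_{r,k})}$. Also, by convexity,
\[
F(y_{r,H})\ge f_*+\ev{\nabla F(x_*),y_{r,H}-y_{r,0}}\ge f_*-\sigma\ell_r .
\]
Hence $\ell_r^2\le2s\Delta_{r-1}+2s\sigma\ell_r$, which implies
\begin{equation}\label{eq:ell}
\ell_r^2\le4s\Delta_{r-1}+4s^2\sigma^2 .
\end{equation}

Now take $y_k=y_{c,k}$ and $y_k'=y_{a,k}$ in Lemmas~\ref{lem:gd} and~\ref{lem:rigid}. Then $\ell^2=\ell_a^2+\ell_c^2$, $p_0=x_{c-1}-x_{a-1}\in\R^d$ and $\Pi p_H=x_c-x_a$. Therefore $\mu(a,c)\ge\sqn{p_0}-\sqn{p_H}\ge0$. By \eqref{eq:G2} and convexity of the squared norm,
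\[
\Phi_c-\Phi_a\le2\ev{e_c,e_c-e_a}+2\gamma\sum_{k<H}\ev{g_k,p_{k+1}-\Pi p_H}+2\gamma\sum_{k<H}\ev{g_k,\Pi p_H}.
\]
Since $e_c-e_a=(I-\Pi)(p_H-p_0)$, the first term is at most $2\ell\omega$. Since $p_{k+1}-\Pi p_H=(p_{k+1}-p_0)-\Pi(p_H-p_0)$, the second is at most $4\ell\omega$. The third equals
\[
2\ev{x_{c-1}-x_c,x_c-x_a}\le D(a,c-1)-D(a,c).
\]
The left-hand side in the lemma is thus at most $6\ell\omega$. The claim follows from Lemma~\ref{lem:rigid}, \eqref{eq:ell} and $\rho\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:seq}}]
By scaling, assume $\Omega=1$. We first improve the bound on distances. Fix $1\le h\le N$ and sum \eqref{eq:hyp} over $a=1,\dots,N$ and $c=a+j$ with $j=1,\dots,h$. For each $j$, telescoping gives
\[
\sum_{a=1}^N(\phi_a-\phi_{a+j})\le h,\qquad\sum_{a=1}^N\mu(a,a+j)\le D(0,j)\le Kh .
\]
Because $\mu\ge0$, the quantity $D(a,a+h)$ is nonincreasing in $a$. So
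\[
N\,D(N,N+h)\le\sum_{a=1}^ND(a,a+h)\le h^2+KNh\eta+K^2\eta^{-5}h^2 .
\]
Choosing $\eta=(h/N)^{1/6}$, we get
\begin{equation}\label{eq:holder}
D(a,a+h)\le3K^2h\,(h/N)^{1/6}\qquad\text{for }N\le a\le2N-h .
\end{equation}

Next let $S_j$ be the average of the last $j$ terms of $(\phi_i)$, so that $S_j-S_{j+1}=(S_j-\phi_{2N-j})/(j+1)$. Sum \eqref{eq:hyp} with $a=2N-j$ over $c=a+1,\dots,2N$, and drop the term $D(a,2N)\ge0$:
\[
S_j-S_{j+1}\le\frac{K\eta}{j+1}+\frac{K\eta^{-5}}{j(j+1)}\sum_{c=2N-j+1}^{2N}\mu(2N-j,c).
\]
For $1\le k\le N/2$, add these inequalities over $j=k,\dots,2k-1$ with a common $\eta$:
\[
S_k-S_{2k}\le K\eta+\frac{K\eta^{-5}}{k^2}\sum_{2N-2k<a<c\le2N}\mu(a,c).
\]
The terms with $c-a=h$ telescope to at most $D(2N-2k,2N-2k+h)$. By \eqref{eq:holder}, summed over $h<2k$, the whole sum is at most $6K^2k^2(2k/N)^{1/6}$. The choice $\eta=(2k/N)^{1/36}$ then gives
\[
S_k-S_{2k}\le7K^3(2k/N)^{1/36}.
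\]
Sum this over $k=1,2,4,\dots,n/2$, and use $S_1=\phi_{2N}$ and $7/(1-2^{-1/36})\le400$.
\end{proof}

The explicit constants in Theorem~\ref{thm:main}(iii) come from comparing three epochs instead of two. The following lemma is used only for that part.

\begin{lemma}\label{lem:three}
Let Assumption~\ref{asm} hold and $sL\le\frac12$. If $\norm{x_a-x_c}\le Q$ for all $0\le a,c\le R$, then $w_r\eqdef x_{r-1}-x_r$ satisfies $\norm{w_r}\le14Q/r$ for $1\le r\le R$.
\end{lemma}
\begin{proof}
\emph{Step 1: a cyclic inequality.} For any three epochs $r_1,r_2,r_3$, not necessarily distinct and indexed modulo $3$, we claim that
\begin{equation}\label{eq:cyc}
\sum_i\ev{w_{r_i},x_{r_{i+1}}-x_{r_i}}\le0 .
\end{equation}
In this step write $y_k^{(i)}=y_{r_i,k}$, $g_k^{(i)}=\nabla F(y_k^{(i)})$ and $q_k=(\sum_i\|g_k^{(i)}-g_k^{(i+1)}\|^2)^{1/2}$. Consider
\[
Z\eqdef\sum_i\ev{y_0^{(i)}-y_H^{(i)},\,y_H^{(i+1)}-y_H^{(i)}}.
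\]
By orthogonality, $Z$ is the left-hand side of \eqref{eq:cyc} plus $\frac12\sum_i\sqn{e_{r_i}-e_{r_{i+1}}}$. So it suffices to show $Z\le0$. Expanding the steps,
\[
Z=\gamma\sum_{k<H}\sum_i\ev{g_k^{(i)},y_k^{(i+1)}-y_k^{(i)}}+\gamma^2\sum_{k\le l<H}\sum_i\ev{g_k^{(i)},g_l^{(i)}-g_l^{(i+1)}}.
\]
By \eqref{eq:interp}, the first sum over $i$ is at most $-q_k^2/(2L)$. In the second we may replace $g_k^{(i)}$ by $g_k^{(i)}-g_k^{(1)}$, so it is at most $q_kq_l$. Thus $Z\le(\gamma^2H-\frac\gamma{2L})\sum_kq_k^2\le0$.

\emph{Step 2: one step against $n$ steps.} By Lemma~\ref{lem:two}, $\mu(r,r+1)\ge0$, so $\norm{w_r}$ is nonincreasing. For any $i\ge0$ and $b\ge1$,
\[
2\ev{w_b,x_i-x_b}=D(i,b)-D(i,b-1)+\sqn{w_b}.
\]
Fix $c$ and $1\le h<c$. Put $a=c-h$ and $D_j=D(c-j,c)$. The identity gives
\begin{align*}
2\sum_{b=a}^c\ev{w_b,x_a-x_b}&\ge D_h+h\sqn{w_c},\\
2\sum_{b=a}^c\ev{w_a,x_c-x_a}&\ge(h+1)\br{D_h-D_{h+1}+\sqn{w_c}},\\
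2\sum_{b=a}^c\ev{w_c,x_b-x_c}&=D_h+h\sqn{w_c}-\sum_{j=1}^{h-1}\mu(c-j,c).
\end{align*}
By \eqref{eq:cyc} for the epochs $b,a,c$, the left-hand sides add up to at most $0$. In terms of $Y_h\eqdef h^2\sqn{w_c}-D_h$, this says
\[
(h+1)Y_{h+1}-(h+3)Y_h\le\sum_{j=1}^{h-1}\mu(c-j,c).
\]
Let $2\le n\le c$. Divide by $(h+1)(h+2)(h+3)$ and sum over $h=1,\dots,n-1$. The left-hand side telescopes and $Y_1=0$. Since $\sum_{h>j}\frac1{(h+1)(h+2)(h+3)}=\frac1{2(j+2)(j+3)}$, we get
\begin{equation}\label{eq:speed}
n^2\sqn{w_c}\le Q^2+\sum_{j=1}^{n-2}\frac{(n+1)(n+2)}{2(j+2)(j+3)}\,\mu(c-j,c).
\end{equation}

\emph{Step 3: induction on $r$.} The claim is clear for $r\le14$. For $r\ge15$, let $n=\lceil r/8\rceil$ and $r'=r-3(n-1)$, so that $5r/8\le r'<r$. Sum \eqref{eq:speed} over the $2n$ values $c=r-2n+1,\dots,r$, all of which are at least $n$. For $j\le n-2$ we have
\[
\sum_c\mu(c-j,c)\le D(r-2n-j,r-2n)\le j^2\sqn{w_{r'}}
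\]
and $\frac{(n+1)(n+2)j^2}{(j+2)(j+3)}\le\frac{(n+2)(n-2)^2}n\le n^2$. Dividing the sum by $2n^3$ and using the induction hypothesis for $r'$,
\[
\sqn{w_r}\le\frac{Q^2}{n^2}+\frac14\sqn{w_{r'}}\le\br{64+\frac{16}{25}\cdot196}\frac{Q^2}{r^2}\le\frac{196Q^2}{r^2}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Put $\nu=\rho s^2\sigma^2$, $\delta=B^2/R+2\nu$ and $\theta=1/\max\{1,4s\Lambda\}$, so that $\cE(\gamma)=\delta/(s\theta)$. Inequality \eqref{eq:value} with weight $0$ and inequality \eqref{eq:progress} with $z=x_*$ give, for $r\le R$,
\begin{equation}\label{eq:basic}
\Phi_r\ge-\nu,\qquad\sqn{x_r-x_*}\le B^2+R\nu\le R\delta,\qquad\sum_{r=1}^R\Phi_r\le B^2 .
\end{equation}
With weight $\theta$, inequality \eqref{eq:value} gives $2s\theta\Delta_r\le\Phi_r+2\nu+2s^2\theta^2u_r^2$. Note that $s\theta\Lambda\le\frac14$. If $\Lambda=L$, the last term is at most $4s^2\theta^2L\Delta_r\le s\theta\Delta_r$. Otherwise $\Lambda=\tau\sqrt R$, and it is at most $2s^2\theta^2\tau^2R\delta\le\delta/8$. Hence
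\begin{equation}\label{eq:gap}
s\theta\Delta_r\le\begin{cases}\Phi_r+2\nu&\text{if }\Lambda=L,\\ \frac12(\Phi_r+2\nu+\delta/8)&\text{otherwise.}\end{cases}
\end{equation}

\emph{Part (i).} By \eqref{eq:basic}, $\sum_r(\Phi_r+2\nu)\le R\delta$. So $s\theta\sum_r\Delta_r\le R\delta$ in both cases, and Jensen's inequality gives the claim.

Suppose instead that epoch $r$ has $H_r\le H$ steps, and define $T=\sum_rH_r$ and $R=T/H$. Lemma~\ref{lem:one} for that epoch implies \eqref{eq:value} with its right-hand side multiplied by $H_r/H$. These weights add up to $R$, so the same argument bounds the error of $\frac1T\sum_rH_rx_r$ by $\cE(\gamma)$.

\emph{Part (ii).} Now $\theta\ge\frac14$. Let $\phi_r=\Phi_r+3\delta$ for $1\le r\le R$. In both cases \eqref{eq:gap} implies $s\theta\Delta_r\le\Phi_r+2\delta$. Together with \eqref{eq:basic}, this gives
\begin{equation}\label{eq:phi}
\phi_r\ge s\theta\Delta_r+\delta\ge\tfrac14s\Delta_r+\delta,\qquad\Sigma\eqdef\sum_{r=1}^R\phi_r\le4R\delta .
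\end{equation}
Choose $r\in\{1,\dots,R\}$ that maximizes $r\phi_r$. Put $N=\lfloor r/4\rfloor$, $r_0=r-2N\ge r/2$ and $\Omega=2\phi_r$. By maximality, $\phi_j\le\Omega$ for $r_0\le j\le r$.

We check the hypotheses of Lemma~\ref{lem:seq} on the indices $r_0,\dots,r$ with $K=1152$. By \eqref{eq:progress} with $z=x_{r_0}$, \eqref{eq:basic} and \eqref{eq:phi},
\[
D(r_0,r_0+j)\le j\,(2s\Delta_{r_0}+\nu)\le8\Omega j .
\]
For $r_0<a<c\le r$, \eqref{eq:phi} gives $s\Delta_{a-1}+s\Delta_{c-1}+2\nu\le8\Omega$. So Lemma~\ref{lem:two} provides \eqref{eq:hyp} and $\mu(a,c)\ge0$.

Let $\varepsilon=(1600K^3)^{-36}$. If $\varepsilon N<1$, then $r\le8/\varepsilon$ and $r\phi_r\le8\Sigma/\varepsilon$. Otherwise, apply Lemma~\ref{lem:seq} with the power of two $n\in(\varepsilon N/2,\varepsilon N]$. It gives $\phi_r\le\Sigma/n+\Omega/4$, that is, $\phi_r\le2\Sigma/n$. As $r\le8N$, we get $r\phi_r\le32\Sigma/\varepsilon$. In either case,
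\[
s\theta\Delta_R\le\phi_R\le\frac{r\phi_r}R\le\frac{128\,\delta}\varepsilon,
\]
which is the claim with $C=128/\varepsilon$.

\emph{Part (iii).} Here $\nu=Ls^3\sigma^2$. We may take $\tau=L$, so that $\Lambda=L$ and $\theta=1$. By \eqref{eq:basic}, all iterates lie within $\sqrt A$ of $x_*$, where $A=B^2+R\nu$. Apply \eqref{eq:gap}, then \eqref{eq:progress}, then Lemma~\ref{lem:three} with $Q=2\sqrt A$:
\[
s\Delta_R\le\sqn{x_{R-1}-x_*}-\sqn{x_R-x_*}+2\nu\le2\sqrt A\norm{w_R}+2\nu\le\frac{56B^2}R+58\nu .
\]
Dividing by $s$ finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We use the problems of Section~\ref{sec:examples}. Each lower bound on the error below holds for both $x_R$ and $\bar x_R$.

\emph{Problem (A).} The devices are identical, and the curvature is $1/(2\gamma T)\le L$. We have $x_r=(1-\frac1{2T})^{rH}B\ge B/2$, so the error is at least $B^2/(16sR)$.

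\emph{Problem (B).} Assumption~\ref{asm} holds because $\lambda\le L$ and $f_\pm-f$ is linear. Note that $s\lambda\le\frac12$. Let $P$ be the map $x_{r-1}\mapsto x_r$. Started at $0$, the iterates for $f_+$ stay nonpositive and those for $f_-$ stay nonnegative. Therefore, using $H\ge2$,
\[
P(0)=\frac{\gamma\sigma}2\sum_{k<H}\br{\br{1-\tfrac{\gamma\lambda}2}^k-(1-\gamma\lambda)^k}\ge\frac{\gamma\sigma}2\sum_{k<H}\frac{k\gamma\lambda}4\ge\frac{\lambda s^2\sigma}{32}.
\]
Each local step is an increasing map with slope at least $1-\gamma\lambda$. So $P(x)\ge P(0)+(1-s\lambda)x$ for $x\ge0$. Since $Rs\lambda=\frac12\min\{R,\gamma LT\}\ge\frac12$, induction gives
\[
x_r\ge\frac{s\sigma}{32}\br{1-(1-s\lambda)^r}\ge\frac{s\sigma}{32}\br{1-e^{-r/(2R)}}\ge\frac{s\sigma r}{128R}.
\]
Both outputs are at least $s\sigma/256$, and the error is at least $2^{-19}\rho s\sigma^2$.

\emph{Problem (C), when $s\Lambda>2$.} Here $f=\frac\Lambda2(\alpha^2u^2+\beta^2v^2)$. The functions $f_\pm$ are convex and $\Lambda$-smooth, $\norm{\nabla f_\pm(0)}=\sigma$, and the Hessian of $f_\pm-f$ has norm $\Lambda\alpha\beta\le\tau$. So Assumption~\ref{asm} holds. As $f_-(u,v)=f_+(-u,v)$, we have $x_r=(0,v_r)$ for all $r$.

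In the orthonormal coordinates $\xi=\alpha u+\beta v$ and $\zeta=-\beta u+\alpha v$, we have $f_+=\frac\Lambda2\xi^2+\sigma\alpha\xi-\sigma\beta\zeta$. Let $q=1-(1-\gamma\Lambda)^H\in[0,1]$. Then $H$ steps from the point $(0,v)$ lead to $\xi=(1-q)\beta v-q\sigma\alpha/\Lambda$ and $\zeta=\alpha v+s\sigma\beta$. The new second coordinate is $\beta\xi+\alpha\zeta$, so
\[
v_r=(1-q\beta^2)v_{r-1}+\alpha\beta\sigma\br{s-q/\Lambda}.
\]
Now $s-q/\Lambda\ge s/2$, $\alpha\beta\ge1/(2\sqrt R)$, and $(1-q\beta^2)^j\ge\frac12$ for $j\le R$. Hence $v_r\ge\frac B2+\frac{rs\sigma}{8\sqrt R}$. Both outputs have second coordinate at least $\frac B2+\frac{\sqrt Rs\sigma}{16}$, so the error is at least $\frac{\Lambda B^2}{16R}+\frac{\Lambda s^2\sigma^2}{1024}$.

If $s\Lambda>2$, then $\cE(\gamma)=4\Lambda(B^2/R+2s^2\sigma^2)$, and (C) proves the theorem. If $s\Lambda\le2$, then $\cE(\gamma)\le24\max\{B^2/(sR),\rho s\sigma^2\}$, and one of (A) and (B) proves it.
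\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
The quantity $\rho s\sigma^2=\min\{s,Ls^2\}\sigma^2$ is nondecreasing in $s$, while $B^2/(sR)$ is decreasing. They meet at $s=s_\sigma$, where
\[
\frac{B^2}{s_\sigma R}=\min\pbr{\frac{\sigma B}{\sqrt R},\frac{(L\sigma^2B^4)^{1/3}}{R^{2/3}}}.
\]
For the stated stepsize, Theorem~\ref{thm:main}(ii) applies and $\cE(\gamma)\le12B^2/(sR)$. Moreover, \eqref{eq:basic} gives $\sqn{x_R-x_*}\le2B^2$, so $\Delta_R\le LB^2$. Together these yield $\Delta_R\le12C\cE_*$.

For the lower bound, first let $\frac1{LT}\le\gamma\le\frac1L$. Then
\[
\cE(\gamma)\ge\max\pbr{\frac{B^2}{sR},\frac{\Lambda B^2}R,\rho s\sigma^2}\ge\max\pbr{\frac{LB^2}{HR},\frac{\Lambda B^2}R,\frac{B^2}{s_\sigma R}}\ge\frac{\cE_*}3,
\]
and Theorem~\ref{thm:lower} applies. If $\frac1L<\gamma<\frac2L$, use the same argument with smoothness constant $1/\gamma\in(L/2,L)$, which reduces $\cE_*$ by at most a factor of $2$. If $\gamma<\frac1{LT}$, take all $f_m(x)=\frac L4x^2$, and if $\gamma\ge\frac2L$, take all $f_m(x)=\frac L2x^2$. With $x_0=B$, both cases give $\Delta_R\ge LB^2/16\ge\cE_*/48$.
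\end{proof}

\end{document}
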